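# A universal switching law for time-optimal positive control of one-dimensional diffusion systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-dimensional diffusion system with one boundary input is to be brought exactly to a positive equilibrium, in minimal time $T$ and with a nonnegative state. This paper determines the asymptotic form of every optimal input near $T$. For the pure diffusion system of length $L$ and diffusivity $D_a$, under a symmetric bound on the flux, the input switches infinitely often, and the suitably numbered switching instants satisfy

$$T-t_j=\frac{L^2}{2\pi D_a\,(j-\frac18)}+O(j^{-3}).$$

The main term does not depend on the initial state, the set-point or the bound. When positivity is the only constraint and the boundary value may be a measure, the instants and masses of the optimal impulses obey a similar law. Both results follow from one theorem on single-input modal systems with Sturm–Liouville eigenvalue asymptotics.

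## 1. Introduction

In diffusion processes the state is a concentration or an absolute temperature, so it must remain nonnegative. This requirement limits the speed of any controller. For a rod actuated through its flux at one end, Dehaye and Winkin [5] described a family of positively stabilizing feedbacks. Piengeon and Winkin [16] optimized the gain in this family, with actuator saturation in mind, and showed that the achievable stability margins are those below $\pi^2D_a/(4L^2)$.

By comparison with the Dirichlet problem, no input that preserves positivity gives faster decay to zero. A *positive* set-point, however, can be reached in finite time. The trade-off of [16] between speed, input size and positivity then leads to the following question: what is the fastest input?

The available answers are qualitative. Bounded time-optimal boundary controls of the heat equation are bang-bang [18], [14], [13]. Under a positivity constraint alone, the minimal time is positive and is attained by a measure [12], which in one dimension can be taken to be a countable sum of impulses [11]. Related switching properties are studied in [17]. For fixed-horizon problems with an unattained target, switchings can accumulate only at the final time [19], and Christof [3] constructed an example where they do. Strong terminal oscillations of minimal-energy controls were observed numerically in [15]. In finite dimensions, quantitative laws are known, such as Fuller's geometric chattering [9] and the long-horizon switching density of [4]. To the best of our knowledge, no asymptotic formula has been published for the switching instants of time-optimal heat control, even at leading order.

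The objective of this paper is to provide that formula, including its phase constant. The contributions are as follows. First, consider a single-input modal system with decay rates $(\pi/\ell)^2(k+\sigma)^2+O(1)$, steered to zero by inputs confined to an interval around zero. We prove that every time-optimal input is, near the final time, an explicit periodic wave evaluated at a phase

$$\Phi(\tau)=\frac{\ell^2}{2\tau}-\pi\Big(\sigma+\frac38+\iota\Big)+O(\tau),\qquad \tau=T-t,\quad \iota\in\{0,1\}$$

(Theorem 11). Up to the vanishing remainder, the initial state enters only through the bit $\iota$. Second, we deduce the switching law for the system of [16] under simultaneous flux and positivity constraints. Third, we locate the late impulses of the problem studied in [11], [12] and compute their masses (Corollary 12).

The proof uses two classical tools of the Markov moment problem [10]: zero counting in Chebyshev systems (see also [2]), and the exponential transform of a Cauchy integral. That a spectral gap forces oscillation is a known principle [6], and recovering a phase from a modulus is familiar from Bode's relation and Szegő's asymptotics. The new step is to match a time-domain function, unimodular because the input saturates, with a frequency-domain function that is real on the real axis. This matching forces the constant $3/8$.

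The paper is organized as follows. Section 2 introduces the models and Section 3 the optimal control problems. Section 4 bounds the number of switchings, and Section 5 proves the switching law. Section 6 concludes. The asymptotic computations are in the Appendix.

The following notation is used. The letters $C,c$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, may depend on all the data. Complex powers are principal. The unit mass at $a$ is $\delta_a$, and a function is identified with the measure having that density.

## 2. Model description

### 2.1 Diffusion system

The system of [5], [16] is

$$\partial_tx=D_a\,\partial_z^2x\ \text{ on }(0,L),\qquad \partial_zx(0,t)+u(t)=0,\qquad \partial_zx(L,t)=0. \tag{1}$$

We fix a constant set-point $\bar x>0$ and a nonnegative initial state $x_0\in \mathrm L^2(0,L)$ with $x_0\ne\bar x$.

### 2.2 Modal model

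The analysis is carried out for

$$\dot\xi_k(t)=-\lambda_k\xi_k(t)+v(t),\qquad k\ge1. \tag{2}$$

**Standing Assumption.** The real numbers $\xi_k(0)$ grow at most polynomially, $\lambda_1<\lambda_2<\cdots$, and, for some $\ell>0$ and $\sigma\in\mathbb R$,

$$\lambda_k=(\pi/\ell)^2(k+\sigma)^2+O(1). \tag{3}$$

Unstable modes are allowed. System (1) takes the form (2) in two ways, both with $\ell=L/\sqrt{D_a}$.

- *Flux input.* Let $\varphi_k(z)=\cos((k-1)\pi z/L)$ and $\xi_k=D_a^{-1}\int_0^L(x-\bar x)\varphi_k\,dz$. Then $v=u$ and $\sigma=-1$.
- *Boundary value input.* Let $\varphi_k(z)=\sin((k-\frac12)\pi z/L)$ and $\xi_k=(D_a\varphi_k'(0))^{-1}\int_0^L(x-\bar x)\varphi_k\,dz$. Then $v=x(0,\cdot)-\bar x$ and $\sigma=-\frac12$.

Fix $0<m<\infty$ and $0<M\le\infty$. An input is *admissible* if it is a finite measure on $[0,T]$ with $-m\le v\le M$. For $M<\infty$ it is therefore a bounded function.

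Let $g(\tau)=v(T-\tau)$ be the reversed input. Then $v$ steers (2) to zero in time $T$ if, and only if,

$$\int_{[0,T]}e^{-\lambda_k\tau}\,dg(\tau)=c_k:=-\xi_k(0)e^{-\lambda_kT},\qquad k\ge1. \tag{4}$$

The integrals in (4) are called the *moments* of $g$. An admissible input satisfying (4) is *time-optimal* if $T>0$ and no admissible input steers (2) to zero in a shorter time.

Let $\mathcal P_n$ be the real span of $e^{-\lambda_1\tau},\dots,e^{-\lambda_n\tau}$. By Rolle's theorem, a nonzero element of $\mathcal P_n$ has at most $n-1$ real zeros, counted with multiplicity. Hence any list of $n-1$ real points is exactly the list of real zeros of an element of $\mathcal P_n$, unique up to a factor.

**Lemma 1.** *Let $0\le a<b$ and $\eta>0$. There are $\psi_k\in \mathrm L^\infty(a,b)$ with $\|\psi_k\|_\infty\le Ce^{(a+\eta)\lambda_k}$, whose $k$-th moment is one and whose other moments vanish. Consequently, every finite sum $p=\sum a_ke^{-\lambda_k\tau}$ satisfies*

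$$|a_k|\le Ce^{(a+\eta)\lambda_k}\|p\|_{\mathrm L^1(a,b)}. \tag{5}$$

**Proof.** For positive exponents satisfying (3), Fattorini and Russell [7], [8] give a biorthogonal family in $\mathrm L^2(0,b')$ with norms at most $C_\eta e^{\eta\lambda_k}$, for all $b',\eta>0$. Convolving with the indicator of a short interval and renormalizing gives the same bound in $\mathrm L^\infty$. A translation handles $a>0$, and multiplication by a fixed exponential handles nonpositive exponents. $\square$

## 3. Time-optimal positive controls

Two problems are considered for system (1). The first has a flux bound $0<M<\infty$:

$$\mathbf T_M:\qquad \min T\quad\text{s.t.}\quad |u|\le M,\quad x\ge0,\quad x(\cdot,T)=\bar x .$$

In the second, positivity is the only constraint. By the maximum principle, it amounts to $x(0,\cdot)\ge0$. Following [12], we take this boundary value as the input and allow it to be a measure:

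$$\mathbf T_\infty:\qquad \min T\quad\text{s.t.}\quad x(0,\cdot)\text{ is a finite nonnegative measure},\quad x(\cdot,T)=\bar x .$$

This is the time-optimal problem for (2) with the boundary value input, $m=\bar x$ and $M=\infty$.

**Proposition 2.** *Both problems have solutions, with $T>0$. The restriction of any solution of $\mathbf T_M$ to a sufficiently short interval $[T-\eta,T]$ is time-optimal for (2) with the flux input and $m=M$.*

**Proof.** By Lemma 1, a state close to $\bar x$ can be steered to $\bar x$ in unit time with $\|v\|_\infty\le C\|x-\bar x\|_{\mathrm L^2}$. For $\mathbf T_\infty$, it suffices to wait with $v=0$ and then apply this input.

For $\mathbf T_M$, first heat the rod so that its mean is positive, and wait until the state is uniformly close to its mean. A small constant flux then brings the mean to $\bar x$ while the state stays close to its mean. Wait again and apply the small final input. The state is nonnegative throughout.

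Both problems are thus feasible. Minimizers exist by weak-$*$ compactness, since for $M=\infty$ the first moment bounds the mass of $g+m$. If $T=0$, then (4) makes all the $\xi_k(0)$ equal. They tend to zero, so $x_0=\bar x$, which is excluded.

Finally, the response of (1) from rest to $|u|\le M$ is uniformly $O(\sqrt t)$ for small $t$. Choose $\eta$ so small that $x(\cdot,T-\eta)\ge\bar x/2$ and that this response is less than $\bar x/2$ in modulus for $t\le\eta$. Starting from $x(\cdot,T-\eta)$, every admissible input then keeps the state nonnegative for a time $\eta$. A faster transfer in (2) would therefore improve the solution of $\mathbf T_M$. $\square$

**Remark 3.** The margin of [16] governs the minimal time. Let $\alpha_f=\pi^2D_a/(4L^2)$ and $\varphi_1(z)=\sin(\pi z/(2L))$. Nonnegative trajectories satisfy $\int x(\cdot,t)\varphi_1\ge e^{-\alpha_ft}\int x_0\varphi_1$. Conversely, a zero boundary value makes the state $O(\bar x)$ in time $\alpha_f^{-1}\log(1/\bar x)$, and a bounded additional time then suffices. Hence, for fixed $x_0\neq0$, the value of $\mathbf T_\infty$ is $\alpha_f^{-1}\log(1/\bar x)+O(1)$ as $\bar x\to0$.

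From now on, $v_*$ is a time-optimal input for (2), $T$ is its duration and $g$ is its reversal. The next lemma recovers the known structure of $g$ from finite-dimensional truncations. It also records the approximation needed in Section 4.

**Lemma 4.** *There are $p_n\in\mathcal P_{r_n+1}$ with $\|p_n\|_{\mathrm L^1(0,T)}=1$, each having $r_n$ zeros $\zeta_1^n\ge\dots\ge\zeta_{r_n}^n$ in $[0,T]$, such that the following hold.*

*α) The $p_n$ converge locally uniformly in the open right half-plane to a function $p\not\equiv0$.*

*β) On $(0,T)$, $g=M$ where $p>0$ and $g=-m$ where $p<0$. If $M=\infty$, then $p\le0$ on $(0,T)$.*

*γ) Set $\zeta_j^n=0$ for $j>r_n$. The limits $\zeta_j=\lim_n\zeta_j^n$ exist, $\zeta_j\to0$, and*

$$N(\tau)\le\#\{j:\zeta_j>\tau\}. \tag{6}$$

*Here $N(\tau)$ is the number of switchings of $g$ in $(\tau,T)$ if $M<\infty$, and twice its number of atoms there if $M=\infty$.*

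**Proof.** Let $\theta_n\ge1$ be the supremum of the $\theta$ for which some admissible measure on $[0,T]$ has the moments $\theta c_1,\dots,\theta c_n$. This sequence is nonincreasing. We first show that $\theta_n\to1$.

Otherwise, compactness and scaling give a measure $h$ satisfying (4) and $-m/\theta\le h\le M/\theta$, for some $\theta>1$. Let $d_k$ be the moments of its restriction to $[0,T/2)$. By (4), $d_k=O(e^{-\lambda_kT/2})$. Delete the part of $h$ on $(T/2-\eta,T/2)$, and shift the part on $[T/2,T]$ to the left by $\eta$. The moments of the resulting measure differ from $e^{\lambda_k\eta}c_k$ by

$$(1-e^{\lambda_k\eta})d_k-\int_{(T/2-\eta,T/2)}e^{-\lambda_k\tau}dh=o(1)\,e^{-\lambda_kT/3},$$

uniformly in $k$ as $\eta\to0$. By Lemma 1, a uniformly small function on $(0,T/4)$ removes this error. This gives an admissible transfer in time $T-\eta$, a contradiction.

For large $n$, the value $\theta_n$ is therefore finite, and it is attained by some $g_n$. The vector $\theta_n(c_k)_{k\le n}$ lies on the boundary of the convex set of admissible moment vectors. So $g_n$ maximizes $\int P\,dh$ over admissible $h$, for some nonzero $P\in\mathcal P_n$. Thus $g_n=M$ where $P>0$ and $g_n=-m$ where $P<0$, with $P\le0$ on $[0,T]$ if $M=\infty$.

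Let $r_n$ be the number of zeros of $P$ in $[0,T]$. Let $p_n=\sum_k a_k^ne^{-\lambda_k\tau}$ be the normalized element of $\mathcal P_{r_n+1}\subset\mathcal P_n$ with the same zeros and signs there. With the convention $\infty\cdot0=0$,

$$\theta_n\sum_ka_k^nc_k=\int p_n\,dg_n=\int_0^T(Mp_n^++mp_n^-)\,d\tau\ge\min(m,M). \tag{7}$$

Pass to a subsequence along which all $a_k^n$ and $\zeta_j^n$ converge. By (5) with $a=0$, the $p_n$ converge locally uniformly to a Dirichlet series $p$, and the limit can be taken termwise on the left of (7). Some coefficient of $p$ is therefore nonzero, which proves α).

Next,

$$\int p_n^+\,d(M-g)+\int p_n^-\,d(g+m)=(\theta_n-1)\sum_ka_k^nc_k\longrightarrow0,$$

where the first integral is absent if $M=\infty$. Both measures are nonnegative. Restricting to compact subsets of $(0,T)$ and passing to the limit gives β).

Hurwitz's theorem gives $\zeta_j\to0$. If $M<\infty$, each switching is a sign change of $p$, hence a limit of zeros of $p_n$. This proves (6) in that case.

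If $M=\infty$, each atom in $(0,T)$ is an isolated zero of $p\le0$, hence a limit of local maxima of $e^{\lambda_1\tau}p_n$. The derivative of this function has at most $r_n-1$ zeros. They are exhausted by the multiple zeros of $p_n$ and by one minimum between each pair of consecutive distinct zeros. These local maxima are thus multiple zeros of $p_n$, and (6) follows. $\square$

## 4. Number of switchings

### 4.1 An all-pass comparison function

Fix $\nu>\max(0,-\lambda_1)$. The Blaschke product of the half-plane $\operatorname{Re}s>-\nu$ with zeros $\lambda_k$ is

$$B(s)=\prod_{k\ge1}\frac{\lambda_k-s}{\lambda_k+2\nu+s}.$$

Appendix A shows that

$$B(s)=e^{i\pi(\sigma+1/2)}e^{-(1+i)\ell\sqrt s}\big(1+O(|s|^{-1/2})\big) \tag{8}$$

as $s\to\infty$ in any closed subsector of $0<\arg s<\pi$, and that

$$|B(s)|\le Ce^{-\frac23\ell\operatorname{Re}\sqrt s}\qquad\text{if }\ |\operatorname{Im}\sqrt s|\le\tfrac13\operatorname{Re}\sqrt s. \tag{9}$$

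Let $\epsilon=1/100$. For a complex time $w\neq0$ with $|\arg w|\le\epsilon$, set

$$s_w=\frac{i\ell^2}{2w^2},\qquad E(w)=\exp\Big(i\pi\big(\sigma+\tfrac38\big)-\frac{i\ell^2}{2w}\Big).$$

The next two lemmas come from one saddle point computation, given in Appendix B.

**Lemma 5.** *Let $W$ be bounded and holomorphic for $\operatorname{Re}s>-\nu$. Suppose that $s^{3/4}W(s)=O(|s|^\gamma)$ at infinity in each closed subsector of $|\arg s|<\pi/2$. Then, for each $\epsilon'\in(0,\epsilon)$, as $w\to0$ with $\epsilon'\le\arg w\le\epsilon$,*

$$\int_{\ell^2/(4w^2)}^{i\infty}B(s)W(s)e^{sw}\,ds=ic_0E(w)\Big[s_w^{3/4}W(s_w)+O\big(|s_w|^{\gamma-1/2}\big)\Big].$$

*The path ends along the imaginary axis, and $c_0>0$ depends only on $\ell$.*

**Lemma 6.** *The inverse Laplace transform $f_0$ of $B(s)/(s+\nu)^2$ is real-analytic on $(0,\infty)$ and tends to zero at $0$. All its moments over $(0,\infty)$ vanish. Its sign changes form a sequence $\eta_1>\eta_2>\cdots$ with $\ell^2/(2\pi\eta_j)=j+O(1)$.*

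### 4.2 Comparison of zeros

**Lemma 7.** *Let $P,Q\in\mathcal P_n\setminus\{0\}$ each have $n-1$ real zeros, those of $P$ being obtained from those of $Q$ by moving one zero from $\zeta$ to $\eta$. Suppose that $\tau<\eta<\zeta<\tau'$, or that $\tau<\tau'<\zeta<\eta$. If $P(\tau')=Q(\tau')\ne0$, then $|P(\tau)|\le|Q(\tau)|$.*

**Proof.** After cancellation, $R=P/Q$ has one simple real pole $\zeta$ and one simple real zero $\eta$. It is injective on $\mathbb R\setminus\{\zeta\}$, since otherwise some $P-cQ$ would have $n$ real zeros.

Changing its sign if necessary, assume that $R\to-\infty$ on the left of $\zeta$ and $R\to+\infty$ on the right. By injectivity, $R$ decreases on each side, and its values on the left lie below its values on the right. In the first case this gives $0<R(\tau)<R(\tau')$. In the second it gives $R(\tau')<R(\tau)<0$. Since $|R(\tau')|=1$, the claim follows. $\square$

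**Proposition 8.** *One has $\displaystyle\liminf_{\tau\to0}\Big(N(\tau)-\frac{\ell^2}{2\pi\tau}\Big)<+\infty$.*

**Proof.** Suppose not. By (6) and Lemma 6, there is $j_0$ such that $\zeta_j>\eta_j$ for all $j>j_0$. Increasing $j_0$, we may assume $\zeta_{j_0}>\zeta_{j_0+1}$. Choose $\tau'$ strictly between these two numbers with $p(\tau')\neq0$, and choose $b>\max(T,\eta_1)$.

For large $n$, move the first $j_0$ zeros of $p_n$ to $b$. Normalize the resulting element $Q_n$ by $Q_n(\tau')=p_n(\tau')$. Repeated use of the second case of Lemma 7 gives $|Q_n|\le|p_n|$ on $(0,\tau')$. By (5), a subsequence of $Q_n$ converges in the right half-plane to a holomorphic function $Q$ with $Q(\tau')\ne0$. Fix $\tau''>b$ with $Q(\tau'')\neq0$.

Let $j_n$ be the first index $j>j_0$ with $\zeta_j^n<\eta_j$. Then $j_n\le r_n+1$ and $j_n\to\infty$. Move the first $j_n-1$ zeros of $Q_n$ to $\eta_1,\dots,\eta_{j_n-1}$, and normalize the resulting element $P_n$ by $P_n(\tau'')=Q_n(\tau'')$. No zero moves to the right, so the first case of Lemma 7 gives

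$$|P_n|\le|Q_n|\le|p_n|\qquad\text{on }(0,\eta_{j_n}).$$

The remaining zeros of $P_n$ lie below $\eta_{j_n}$. Hence $P_nf_0$ has constant sign on $(\eta_{j_n},\infty)$. Since $\int_0^\infty P_nf_0=0$,

$$\int_{\eta_{j_n}}^\infty|P_nf_0|\le\int_0^{\eta_{j_n}}|p_nf_0|\le\sup_{(0,\eta_{j_n})}|f_0|\longrightarrow0.$$

Thus $P_n\to0$ in $\mathrm L^1$ of a compact subinterval of $(0,b)$ on which $f_0\ne0$. By (5), $P_n(\tau'')\to0$. This contradicts $Q(\tau'')\neq0$. $\square$

## 5. The switching law

### 5.1 The phase of a time-optimal input

We define an even, $2\pi$-periodic wave $S$ of mean zero. For $M<\infty$, put $d=m/(m+M)$ and

$$S(\phi)=M\ \text{ for }|\phi|<\pi d,\qquad S(\phi)=-m\ \text{ for }\pi d<|\phi|\le\pi.$$

For $M=\infty$, put $S=-m+2\pi m\sum_{j\in\mathbb Z}\delta_{2\pi j}$. In that case, for a smooth $\Phi$ with $\Phi'\neq0$,

$$S(\Phi)=-m+\sum_{\Phi(\tau)\in2\pi\mathbb Z}\frac{2\pi m}{|\Phi'(\tau)|}\,\delta_\tau. \tag{10}$$

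In the two cases respectively, set

$$\Psi(q)=(m+M)\log\frac{1-e^{-i\pi d}q}{1-e^{i\pi d}q},\qquad \Psi(q)=\frac{2\pi i m\,q}{1-q}.$$

The function $\Psi$ maps the unit disc conformally onto $\{-\pi m<\operatorname{Im}<\pi M\}$. It satisfies $\Psi(0)=0$ and $\Psi'(0)=i\kappa$ with $\kappa>0$. Away from its singularities, $\operatorname{Im}\Psi(e^{i\phi})=\pi S(\phi)$.

By Lemma 1, there is a bounded function $\chi$ supported in $[T/2,T]$ with the moments $c_k$. Put $f=g-\chi$ and $F(s)=\int e^{-s\tau}df(\tau)$. This entire function is bounded for $\operatorname{Re}s\ge-\nu$ and vanishes at every $\lambda_k$. Hence $F/B$ is bounded and holomorphic for $\operatorname{Re}s>-\nu$. Also $g(\{0\})=\lim_kF(\lambda_k)=0$. Define

$$G(w)=\int_{\ell^2/(4w^2)}^{i\infty}F(s)e^{sw}\,ds,\qquad 0<\arg w\le\epsilon.$$

**Lemma 9.** *For small $\tau_0>0$, the function $\Theta=\Psi^{-1}\circ G$ is well defined for $|w|\le\tau_0$ and extends holomorphically to a neighbourhood of*

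$$\Sigma=\{0<|w|\le\tau_0,\ 0\le\arg w\le\epsilon\}.$$

*It satisfies $|\Theta|\le1$ on $\Sigma$. On $(0,\tau_0)$ one has $\Theta=e^{-i\Phi}$, where $\Phi$ is real-analytic, $\Phi'<0$ and $g=S(\Phi)$. In particular,*

$$N(\tau)=\Phi(\tau)/\pi+O(1). \tag{11}$$

**Proof.** By Fubini's theorem,

$$G(w)=\int\frac{df(\tau)}{\tau-w}-R(w),\qquad R(w)=\int_0^{\ell^2/(4w^2)}F(s)e^{sw}\,ds.$$

The function $R$ is holomorphic for $w\neq0$ and real on the real axis. On the segment of integration, $|sw|\le\frac12\ell|s|^{1/2}$. For $|\arg w|\le\epsilon$, estimate (9) therefore bounds the integrand by $Ce^{-\ell|s|^{1/2}/7}$. It follows that $R'$ is bounded near zero in this sector, so $\operatorname{Im}R(w)=O(\operatorname{Im}w)$. The contribution of $\chi$ to $\operatorname{Im}G$ is also $O(\operatorname{Im}w)$.

Since $\int_0^\infty\operatorname{Im}(\tau-w)^{-1}d\tau=\pi-\arg w$, the constraints on $g$ give

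$$-m(\pi-\arg w)-C\operatorname{Im}w\le\operatorname{Im}G(w)\le M(\pi-\arg w)+C\operatorname{Im}w.$$

As $\operatorname{Im}w\le|w|\arg w$, the value $G(w)$ lies in the range of $\Psi$ for small $|w|$. So $\Theta$ is defined there and $|\Theta|<1$.

Now use Lemma 4β). On an interval where $g$ is constant, $G$ has continuous boundary values with $\operatorname{Im}G=\pi g\in\{-\pi m,\pi M\}$. At a switching, $G$ has a logarithmic singularity, and $\operatorname{Re}G$ tends to $+\infty$ or to $-\infty$. At an atom of mass $\mu$, it has a simple pole with residue $-\mu$. In each case $\Theta$ extends continuously to the real axis with modulus one.

Schwarz reflection gives the holomorphic extension, and hence $\Phi$. Hopf's lemma applied to $\log|\Theta|$ gives $\Phi'<0$. Taking imaginary parts in $G=\Psi(e^{-i\Phi})$ yields $g=S(\Phi)$ away from the singularities. For $M=\infty$, comparing residues gives the masses in (10). $\square$

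### 5.2 Asymptotics of the phase

The following lemma is a maximum principle for two functions that nearly agree on an overlap.

**Lemma 10.** *Let $0<\omega_1<\omega_2<\pi/2$ and $0<|\mu|\le\frac12$. For $|s|\ge\rho>0$, let $V$ be holomorphic on $|\arg s|\le\omega_2$ and real on the real axis. Let $J$ be holomorphic on $\omega_1\le\arg s\le\pi/2$, with $|J|=1$ on the imaginary axis. Suppose that both are $O(|s|^{3/4})$ and that $J-V=O(|s|^\mu)$ on the overlap. Then $|V|$ and $|J|$ are at most $1+C|s|^\mu$ on their domains.*

**Proof.** Let $\omega_0=(\omega_1+\omega_2)/2$. The function

$$h(s)=\mu^{-1}|s|^\mu\sin\big(\mu(\arg s-\omega_0)\big)$$

is harmonic. It is at most $-c|s|^\mu$ near $\arg s=\omega_1$, and at least $c|s|^\mu$ near $\arg s=\omega_2$. For large $A$, define

$$U=\begin{cases}|V|,&0\le\arg s\le\omega_1,\\ \max(|V|,\,|J|+Ah),&\omega_1\le\arg s\le\omega_2,\\ |J|+Ah,&\omega_2\le\arg s\le\pi/2,\end{cases}$$

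and set $U(\bar s)=U(s)$. The definitions agree near the dividing rays, so $U$ is subharmonic in $\{\operatorname{Re}s>0,\ |s|>\rho\}$.

For large $C$, the function $U-1-C\operatorname{Re}s^\mu$ is nonpositive on the boundary. It is $O(|s|^{3/4})$, so it is nonpositive inside by the Phragmén–Lindelöf principle. Since $h=O(|s|^\mu)$, both bounds follow. $\square$

We also use Lindelöf's theorems [1, Ch. 1] for a bounded holomorphic function on a sector, continuous up to its sides. If the function has a limit along one side, at the vertex or at infinity, it has that limit uniformly in every closed subsector not containing the other side. If it has limits along both sides, they are equal and the convergence is uniform.

**Theorem 11.** *Under the Standing Assumption, let $0<m<\infty$ and $0<M\le\infty$, and let $v_*$ be any time-optimal input for (2), of duration $T$. There exist $\tau_0>0$, $\iota\in\{0,1\}$ and a real-analytic function $\Phi$ with $\Phi'<0$ such that*

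$$v_*(T-\tau)=S(\Phi(\tau))\qquad\text{on }(0,\tau_0),$$

*and, as $\tau\to0$,*

$$\Phi(\tau)=\frac{\ell^2}{2\tau}-\pi\Big(\sigma+\frac38+\iota\Big)+O(\tau),\qquad \Phi'(\tau)=-\frac{\ell^2}{2\tau^2}+O(1). \tag{12}$$

**Proof.** By Lemma 9, only (12) remains to be proved. Set

$$V(s)=\frac{c_0}{\kappa}\,s^{3/4}\frac{F(s)}{B(s)},\qquad I(w)=\frac{\Theta(w)}{E(w)},\qquad J(s_w)=I(w).$$

The function $V$ is real on the positive axis. Since $\arg s_w=\pi/2-2\arg w$, the function $J$ is defined for large $s$ with $\pi/2-2\epsilon\le\arg s\le\pi/2$. On the real side of $\Sigma$ we have $I=e^{i\vartheta}$, where

$$\Phi(\tau)=\frac{\ell^2}{2\tau}-\pi\Big(\sigma+\frac38\Big)-\vartheta(\tau). \tag{13}$$

It suffices to show that $\vartheta(0+)\in\pi\mathbb Z$ and that $\vartheta'$ is bounded.

*Step 1: modulus.* Say that $\gamma$ is a *valid exponent* if $V=O(|s|^\gamma)$ at infinity in every closed subsector of $|\arg s|<\pi/2$. The exponent $3/4$ is valid.

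Let $\gamma$ be valid. By Lemma 5, $G$ is exponentially small for $\epsilon'\le\arg w\le\epsilon$. Since $\Theta=G/(i\kappa)+O(|G|^2)$ there,

$$I(w)=V(s_w)+O\big(|s_w|^{\gamma-1/2}\big),\qquad\epsilon'\le\arg w\le\epsilon. \tag{14}$$

In particular, $w^{3/2}I(w)$ is bounded on the boundary of $\Sigma$. It is $O(e^{C/|w|})$ inside, because $|\Theta|\le1$. By Phragmén–Lindelöf it is bounded on $\Sigma$, which means that $J=O(|s|^{3/4})$.

Apply Lemma 10 with $\omega_1=\pi/2-2\epsilon$, $\omega_2=\pi/2-2\epsilon'$ and $\mu=\gamma-\frac12$, where $\epsilon'$ is arbitrarily small. The choice $\gamma=3/4$ shows that $1/4$ is valid. The choice $\gamma=1/4$ then shows that $0$ is valid. Finally, $\gamma=0$ gives

$$|I(w)|\le1+C|w|\qquad\text{on }\Sigma. \tag{15}$$

*Step 2: the phase converges.* For large $C$, the inequality $\log|I(w)|\le C\operatorname{Im}w$ holds on the boundary of $\Sigma$. It holds on the real side because $|I|=1$, on the other side by (15), and on the arc by smoothness up to the real axis. As $I$ is bounded, it holds throughout $\Sigma$.

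By the Cauchy–Riemann equations, $\vartheta'\ge-C$. Hence $\vartheta(\tau)$ has a limit $\vartheta_0\in[-\infty,\infty)$ as $\tau\to0$. If $\vartheta_0=-\infty$, then (11) and (13) give $N(\tau)-\ell^2/(2\pi\tau)\to+\infty$, contrary to Proposition 8. So $\vartheta_0$ is finite.

*Step 3: value of the limit.* By Lindelöf's first theorem, $I(w)\to e^{i\vartheta_0}$ uniformly for $0\le\arg w\le\epsilon/2$. By (14) with $\gamma=0$, $V\to e^{i\vartheta_0}$ along the ray $\arg s=\pi/2-\epsilon/2$. By symmetry, $V\to e^{-i\vartheta_0}$ along the conjugate ray.

The function $V$ is bounded between these rays. By Lindelöf's second theorem, the two limits coincide and the convergence is uniform. Therefore $\vartheta_0\in\pi\mathbb Z$.

*Step 4: remainder.* By Step 3, $1/V$ and $1/J$ are bounded and holomorphic for large $|s|$ in the sectors just considered. They satisfy the hypotheses of Lemma 10 with $\omega_1=\pi/2-\epsilon$, $\omega_2=\pi/2-\epsilon/2$ and $\mu=-\frac12$. Together with (15), this gives

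$$\big|\log|I(w)|\big|\le C|w|$$

for small $w$ with $0\le\arg w\le\epsilon/2$. By reflection, $\log|I|$ is harmonic and obeys the same bound for $|\arg w|\le\epsilon/2$. The gradient estimate on discs of radius $c\tau$ centred at $\tau$ gives $\vartheta'(\tau)=O(1)$.

Thus $\vartheta(\tau)=\vartheta_0+O(\tau)$. Adding a multiple of $2\pi$ to $\Phi$ yields (12). $\square$

### 5.3 Application to the diffusion system

**Corollary 12.** *Consider system (1) with $\bar x>0$ and a nonnegative $x_0\in\mathrm L^2(0,L)$, $x_0\neq\bar x$.*

*α) Every solution of $\mathbf T_M$ satisfies, near its final time,*

$$u(t)=\pm M\operatorname{sgn}\sin\Big(\frac{L^2}{2D_a(T-t)}+\frac\pi8+O(T-t)\Big).$$

*Its switching instants near $T$ can be numbered consecutively so that*

$$T-t_j=\frac{L^2}{2\pi D_a\,(j-\frac18)}+O(j^{-3}).$$

*β) Every solution of $\mathbf T_\infty$ satisfies $x(0,\cdot)=\sum_j\mu_j\delta_{t_j}$ near its final time. For some $\iota\in\{0,1\}$ and a suitable consecutive numbering,*

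$$T-t_j=\frac{L^2}{2\pi D_a\,(2j+\iota-\frac18)}+O(j^{-3}),\qquad \mu_j=\frac{4\pi D_a\bar x}{L^2}(T-t_j)^2\big(1+O(j^{-2})\big).$$

**Proof.** Proposition 2 allows Theorem 11 to be applied, with $\ell^2=L^2/D_a$. In α), $\sigma=-1$ and $S=M\operatorname{sgn}\cos$, and $\cos(\phi-3\pi/8)=\sin(\phi+\pi/8)$. In β), $\sigma=-\frac12$ and $m=\bar x$, and the impulses are given by (10). Solving (12) for $\tau$ gives the stated instants. $\square$

**Remark 13.** α) Theorem 11 also covers convection–diffusion–reaction equations $\partial_tx=D(z)\partial_z^2x+b(z)\partial_zx+c(z)x$ on $[0,L]$, with smooth coefficients, $D>0$, and separated boundary conditions one of which carries the input. The target may be any equilibrium whose input lies in the interior of the constraint interval. The classical Sturm–Liouville asymptotics give the Standing Assumption with $\ell=\int_0^LD^{-1/2}dz$. Modulo one, $\sigma=\frac12$ if exactly one boundary condition is of Dirichlet type, and $\sigma=0$ otherwise.

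β) The constants have a frequency-domain interpretation. The all-pass filter $B$ delays the frequency $\omega$ by about $\ell/\sqrt{2\omega}$. Its impulse response therefore has instantaneous frequency $\ell^2/(2\tau^2)$, and its amplitude is of order $\tau^{-3/2}$. A saturated input has constant amplitude, which requires an additional gain $\omega^{-3/4}$. The minimum-phase filter with this gain has phase lag $3\pi/8$.

γ) A time-optimal input of a controllable $n$-state model with real spectrum and only input bounds switches at most $n-1$ times. By Theorem 11, every time-optimal input of (2) has infinitely many switchings or impulses. In Corollary 12α), consecutive switchings are about $L^2/(2\pi D_aj^2)$ apart. Their accumulation is thus algebraic, whereas it is geometric in Fuller's problem [9].

## 6. Conclusion

This paper determined how a time-optimal input brings a one-dimensional diffusion system to a positive equilibrium. Near the final time, the input is a periodic wave run through a phase whose divergent and constant terms are explicit, up to a half-period shift. The same law governs saturated actuators and the impulses produced by the positivity constraint alone.

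The result is asymptotic and concerns a single input. It gives neither the minimal time nor the dependence of $\iota$ on the initial state. These questions remain open, as does the case of several inputs, where the zero counting of Section 4 is not available.

## Appendix

### A. Proof of (8) and (9)

Put $\rho=\ell\sqrt s/\pi$. In a closed subsector of $0<\arg s<\pi$, assumption (3) shows that the $k$-th factor of $B$ equals

$$\frac{(k+\sigma)^2-\rho^2}{(k+\sigma)^2+\rho^2}\Big(1+O\big((k^2+|s|)^{-1}\big)\Big).$$

The errors sum to $O(|s|^{-1/2})$. Euler's product for the Gamma function therefore gives

$$B(s)=\frac{\Gamma(1+\sigma+i\rho)\,\Gamma(1+\sigma-i\rho)}{\Gamma(1+\sigma+\rho)\,\Gamma(1+\sigma-\rho)}\big(1+O(|s|^{-1/2})\big).$$

By Stirling's formula, in closed subsectors of the open upper half-plane,

$$\Gamma(1+\sigma+q)\,\Gamma(1+\sigma-q)=2\pi(-iq)^{2\sigma+1}e^{i\pi q}\big(1+O(|q|^{-1})\big).$$

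Taking $q=i\rho$ and $q=\rho$ proves (8).

By (8) and conjugation, $B(s)e^{\frac23\ell\sqrt s}$ is bounded on the two sides of the sector in (9). Since $|B|\le1$ inside, the Phragmén–Lindelöf principle gives (9).

### B. Proof of Lemmas 5 and 6

**Lemma 5.** Consider the parabola $s=\ell^2w^{-2}(\frac12+iy)^2$, $y\ge0$. It starts at $\ell^2/(4w^2)$ and passes through $s_w$ at $y=\frac12$. Along it,

$$sw-(1+i)\ell\sqrt s=-\frac{i\ell^2}{2w}-\frac{\ell^2}{w}\Big(y-\frac12\Big)^2,\qquad ds=\frac{2i\ell^2}{w^2}\Big(\frac12+iy\Big)dy. \tag{16}$$

Follow the parabola until it meets the imaginary axis, at $y_1=\frac12\tan(\frac\pi4+\arg w)$. Then follow that axis. The difference $y_1-\frac12$ is bounded below in terms of $\epsilon'$. Fix a small $\eta>0$, depending on $\epsilon'$. The following three parts each contribute $O(|E(w)|e^{-c/|w|})$.

- *The part $0\le y\le\frac18$.* Here (9) applies, and $sw-\frac23\ell\sqrt s=\ell^2w^{-1}(-\frac1{12}-y^2+\frac i3y)$. The integrand is $O(e^{-\ell^2/(13|w|)})$, whereas $|E(w)|\ge e^{-\ell^2/(200|w|)}$.
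- *The part $\frac18\le y\le y_1$ with $|y-\frac12|\ge\eta$.* Use (8), (16) and the boundedness of $W$.
- *The imaginary axis.* If $s_1$ is its starting point, the integral is $O(|e^{s_1w}|/\operatorname{Im}w)$. Since $(1+i)\sqrt{s_1}$ is purely imaginary, (16) gives the required bound.

It remains to treat $|y-\frac12|\le\eta$. For complex $y$ with $|y-\frac12|\le2\eta$, the point $s$ stays in a closed subsector of $|\arg s|<\pi/2$. So $(\frac12+iy)W(s)$ is holomorphic in $y$ and $O(|s_w|^{\gamma-3/4})$ on that disc.

Expand this function at $y=\frac12$, using Cauchy's estimates. The linear term integrates to zero against the Gaussian in (16). The quadratic remainder and the error in (8) each gain a factor $O(|w|)$. The Gaussian integral is $\sqrt{\pi w}/\ell$, up to an exponentially small error. This part therefore equals

$$i\sqrt{2\pi}\,\ell\,e^{i\pi(\sigma+3/4)}\,w^{-3/2}e^{-i\ell^2/(2w)}\Big[W(s_w)+O\big(|w|\,|s_w|^{\gamma-3/4}\big)\Big]. \tag{17}$$

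Since $w^{-3/2}=e^{-3\pi i/8}(2/\ell^2)^{3/4}s_w^{3/4}$, the lemma holds with $c_0=\sqrt{2\pi}\,\ell\,(2/\ell^2)^{3/4}$. $\square$

**Lemma 6.** Let $F_0(s)=B(s)/(s+\nu)^2$, and define $f_0$ by the Bromwich integral on the imaginary axis. By (8), the line of integration can be moved slightly to the left of the double pole $-\nu$. Since $B(-\nu)=1$, this gives $f_0(\tau)\sim\tau e^{-\nu\tau}$ as $\tau\to\infty$. So $f_0$ is eventually positive, and its moments converge and equal $F_0(\lambda_k)=0$.

For $|\arg w|\le\epsilon$, let $G_0(w)$ be the integral of $F_0(s)e^{sw}$ along the parabola above for $0\le y\le1$, continued along the ray $s=\ell^2w^{-2}r^2(\frac12+i)^2$, $r\ge1$. By (8), $G_0$ is holomorphic. For $w=\tau>0$, the function $B(s)e^{s\tau}$ is bounded at infinity between the imaginary axis and this ray. Deforming the Bromwich contour and using conjugation symmetry gives

$$\pi f_0(\tau)=\operatorname{Im}G_0(\tau).$$

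In particular, $f_0$ is real-analytic on $(0,\infty)$.

For small $w$, estimate (8) bounds the integrand on the ray by $Ce^{-\ell^2r^2/(5|w|)}$. The estimates on the parabola are as before, with $W=(s+\nu)^{-2}$ and $\gamma=-5/4$. They now hold for all $|\arg w|\le\epsilon$, because this $W$ is holomorphic and $O(|s|^{-2})$ in a full neighbourhood of infinity. Formula (17) gives

$$G_0(w)=c_1w^{5/2}E(w)\big(1+O(|w|)\big),\qquad c_1\ne0.$$

Thus $f_0(\tau)=O(\tau^{5/2})$. By Cauchy's estimates, $\frac{d}{d\tau}\arg G_0(\tau)=\ell^2/(2\tau^2)+O(1)$. Hence $f_0$ has $\ell^2/(2\pi\tau)+O(1)$ sign changes in $(\tau,\infty)$, as claimed. $\square$
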